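# A Sharp Threshold for Solving Relaxations of Monotone Submodular Functions with Value Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a monotone submodular function on $n$ elements, given by a value oracle. A *relaxation* of $f$ is a function on $[0,1]^n$ that dominates $f$ at integral points and does not depend on the constraint. Calinescu, Chekuri, Pál and Vondrák [3] gave a relaxation for sums of weighted rank functions that can be maximized exactly over any matroid polytope and has integrality gap at most $e/(e-1)$. We show that no counterpart exists for general $f$, and we determine how much accuracy must be given up.

The threshold is $\alpha^*=\min_{0\le p\le 1}(2-p)^{-p}=0.8151\ldots$. If polynomially many value queries approximate the optimal value of a relaxation within a constant factor $\alpha>\alpha^*$, then its integrality gap is $n^{\Omega(1)}$. For every $\alpha<\alpha^*$, some relaxation with constant gap can be solved within $\alpha$ in randomized polynomial time. For relaxations that can be solved to arbitrary accuracy, the best gap lies between $n^{1/12}$ and $O(n^{1/4}\log^3 n)$.

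The same threshold governs how much expected value a constant-factor, polynomial-query algorithm for cardinality-constrained maximization must sometimes lose when it is offered more candidates.

## 1 Introduction

This paper concerns a standard way of designing approximation algorithms: solve a relaxation, then round. Let $N$ be a set of $n$ elements and let $f:2^N\to\mathbb R_+$ be monotone and submodular, with $f(\emptyset)=0$. For a matroid $\mathcal M$ on $N$, let $\mathrm{OPT}(f,\mathcal M)$ be the largest value of an independent set, and let $P(\mathcal M)$ be the matroid polytope.

A *relaxation* assigns to every such $f$ a function $\tilde f:[0,1]^N\to\mathbb R_+$ with $\tilde f(1_S)\ge f(S)$ for all $S\subseteq N$. Put
$$\mathrm{REL}(f,\mathcal M)=\sup\{\tilde f(y):y\in P(\mathcal M)\}.$$
The *gap* of the relaxation is the least $D=D(n)$ such that $\mathrm{REL}\le D\cdot\mathrm{OPT}$ for all $f$ and $\mathcal M$. The relaxation is *$\alpha$-solvable* if a randomized algorithm, given $\mathcal M$ and a value oracle for $f$, outputs a number in $[\alpha\,\mathrm{REL},\mathrm{REL}]$ with probability at least $2/3$.

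The function $\tilde f$ need not be concave or have a short description, and the algorithm may choose its queries after seeing $\mathcal M$. Only $\tilde f$ itself must be independent of $\mathcal M$. The following are the main examples.

**Concave relaxations:** Calinescu *et al.* [3] studied two concave functions, $f^+$ and $f^*$. Both have gap at most $e/(e-1)$, and both are NP-hard to optimize. For sums of weighted matroid rank functions they found a linear program with the same gap, and Shioura [16] extended this to sums of M$^\natural$-concave functions. For sums of weighted rank functions, Dughmi, Roughgarden and Yan [7] found a concave relaxation with constant gap that needs only value queries.

**The multilinear extension:** Let $F(y)$ be the expected value of $f$ on a set that contains each $i$ independently with probability $y_i$. Pipage rounding [3] shows that $F$ has gap $1$. The continuous greedy algorithm [4] solves it within $1-1/e-o(1)$, and this factor is optimal [14, 18].

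**Approximation everywhere:** Goemans *et al.* [10] approximate $f$ by the square root of a linear function. This relaxation can be solved exactly and has gap $O(\sqrt n\log n)$.

Continuous greedy settled the approximation question asked in [3], but it did so without solving its relaxation accurately. Can the original method be carried out for all monotone submodular functions? The $1-1/e$ hardness forces only a constant gap, so it leaves this possibility open. Our main result rules it out and identifies the accuracy at which the obstruction begins. Let
$$\beta^*=\max_{0\le p\le1}(2-p)^p=1.2267\ldots,\qquad \alpha^*=1/\beta^*=0.8151\ldots.$$

**Theorem 1.** *(a) For every $\alpha\in(\alpha^*,1]$ there is $\gamma>0$ such that, for large $n$, every relaxation that is $\alpha$-solvable with $\exp(n^\gamma)$ value queries has gap at least $n^\gamma$.*

*(b) For every $\alpha<\alpha^*$ there is a relaxation that is $\alpha$-solvable in polynomial time and whose gap is bounded by a constant depending only on $\alpha$.*

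For accuracy close to $1$ we have explicit exponents.

**Theorem 2.** *(a) There are constants $\alpha<1$ and $\gamma>0$ such that, for large $n$, every relaxation that is $\alpha$-solvable with $\exp(n^\gamma)$ value queries has gap at least $n^{1/12}$.*

*(b) There is a concave relaxation with gap $O(n^{1/4}\log^3n)$ that is $(1-\eta)$-solvable in time $\mathrm{poly}(n,1/\eta)$ for every $\eta>0$.*

A concave function can be maximized over a well-rounded convex body using polynomially many evaluations of inverse-polynomial accuracy [12]. Part (a) therefore applies to every concave relaxation that can be evaluated to any such accuracy with polynomially many queries.

Part (b) passes two known barriers. A relaxation fixed after polynomially many queries has gap $\tilde\Omega(\sqrt n)$ [10, 17], and one with a description of polynomial size has gap $\tilde\Omega(n^{1/3})$ [2].

The tool behind Theorem 1(b) is that multiplying the argument by a log-normal scalar brings the multilinear extension closer to concavity.

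**Lemma 1.** *Let $H(y)=F(1-e^{-y})$, with the exponential taken coordinatewise. Let $U$ be normal with mean $0$ and variance $1/\varepsilon$, and put $\Phi(y)=\mathbf E[H(e^Uy)]$. There is an explicit smooth function $\Psi$ such that, for all $x,y\in\mathbb R_+^N$,*
$$\Phi(y)\le(\beta^*+\varepsilon)e^{\varepsilon}\,\Phi(x)+\langle y-x,\nabla\Psi(x)\rangle .$$

We also give an application that does not mention relaxations. Consider an algorithm that receives a set $A\subseteq N$ of candidates and a number $k$, and selects at most $k$ candidates. Let $W_f(A)$ be the expected value of its selection. Call the algorithm *$\alpha$-monotone* if, for all $f$ and $k$, we have $W_f(A)\ge\alpha W_f(B)$ whenever $B\subseteq A$.

**Theorem 3.** *For $\alpha>\alpha^*$, every $\alpha$-monotone algorithm that makes polynomially many value queries has approximation ratio $n^{-\Omega(1)}$. For $\alpha=1$ and large $n$, the ratio is at most $n^{-1/12}$. For $\alpha<\alpha^*$, there is a randomized polynomial-time $\alpha$-monotone algorithm with a constant ratio.*

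The closest earlier work is that of Dughmi and Vondrák [8]. They prove polynomial lower bounds for truthful-in-expectation mechanisms, and the idea of compounding a constant loss over logarithmically many nested sets is theirs. Their argument uses the fact that the options offered to a bidder do not depend on the bidder's valuation. A relaxation may depend on $f$ arbitrarily, so we need a different way to connect the levels.

We construct functions with two sets $B\subset A$, each of which is hidden from an algorithm that knows the other. Hiding the more valuable set $B$ inside $A$ follows [14, 18]. Hiding the low-valued set $A$ under a truncation follows [10, 17]. The use of an auxiliary potential $\Psi$ follows the non-oblivious local search of Filmus and Ward [9].

### 1.1 Preliminaries

Algorithms access matroids through an independence oracle. Our lower bounds count only value queries.

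The first partial derivatives of $F$ and $H$ are non-negative, and all their second partial derivatives are non-positive. Hence both are concave along lines of non-negative direction. In particular, $F(uy)\ge uF(y)$ for $0\le u\le1$, and likewise for $H$. Pipage rounding [3] gives $F(y)\le\mathrm{OPT}(f,\mathcal M)$ for $y\in P(\mathcal M)$. Thus a pointwise bound $\tilde f\le D\cdot F$ bounds the gap by $D$.

If $r$ is monotone and submodular, then so are $\min\{k,r\}$ and $S\mapsto\min_{S'\subseteq S}(r(S')+|S\setminus S'|)$. The Lovász extension $z\mapsto\int_0^1r(\{i:z_i>u\})\,du$ of a submodular function $r$ is convex. See [13] for these facts. Chernoff–Hoeffding bounds also hold for sampling without replacement [11].

## 2 Monotone Estimators

The lower bounds use only one property of relaxations. Fix $k$ and write
$$\mathrm{OPT}_f(A)=\max\{f(S):S\subseteq A,\ |S|\le k\}.$$
A *monotone estimator* assigns to each $f$ numbers $V_f(A)$, for $A\subseteq N$, such that
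$$V_f(A)\ge \mathrm{OPT}_f(A),\qquad V_f(A)\ge V_f(B)\quad\text{for }B\subseteq A.$$
The term comes from procurement auctions [6, 1]. The estimator is *$\alpha$-computable* if an algorithm, given $A$ and a value oracle for $f$, outputs a number in $[\alpha V_f(A),V_f(A)]$ with probability at least $2/3$.

Let $\mathcal M_A$ be the matroid whose independent sets are the subsets of $A$ of size at most $k$. Every relaxation yields the monotone estimator $V_f(A)=\mathrm{REL}(f,\mathcal M_A)$, because the polytope grows with $A$.

**Proposition 1.** *Fix $\alpha\in(0,1]$, $p\in(0,1)$, an integer $K\ge3$ and $\theta\in(1/K,1/2]$. Put*
$$c=(2-p)^p(1-p\theta)^{1-p},$$
*and suppose that $\alpha c>1$. For every $g<\ln(\alpha c)/\ln(Kc^2)$ there is $\nu>0$ with the following property. For large $n$ and a suitable $k$, every monotone estimator that is $\alpha$-computable with $\exp(n^\nu)$ queries satisfies $V_f(A)\ge n^g\,\mathrm{OPT}_f(A)>0$ for some $f$ and $A$.*

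To deduce Theorem 1(a), take the $p$ that attains $\beta^*$, take $K$ large and take $\theta=2/K$. Then $c$ is arbitrarily close to $\beta^*$, so $\alpha c>1$.

To deduce Theorem 2(a), take $p=1/2$ and $K=3$. As $\theta\to1/3$ and $\alpha\to1$, we have $c^2\to5/4$ and
$$\frac{\ln(\alpha c)}{\ln(Kc^2)}\to\frac{\ln(5/4)}{2\ln(15/4)}=0.0844\ldots>\frac1{12}.$$

## 3 Submodular functions with two hidden sets

This section proves Proposition 1. Let $\rho=\theta/(1-\theta)\le1$. We start with the function of two variables that produces the constant $c$.

**Lemma 2.** *There is a continuous function $Q:\mathbb R_+^2\to\mathbb R_+$, continuously differentiable away from the origin, such that:*

1. *both partial derivatives are non-negative and non-increasing in both variables;*
2. *$Q(a,b)=(a+b)^p$ when $b\le\rho a$;*
3. *$Q(0,b)=c\,b^p$.*

*Proof.* Let $Q_0$ be the symmetric function with $Q_0(0,0)=0$ and
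$$Q_0(u,v)=(2-p)u^p+p\,u^{p-1}v\qquad(u\ge v\ge0,\ u>0).$$
For $u\ge v$ we have
$$\partial_uQ_0=p\,u^{p-2}\big((2-p)u-(1-p)v\big),\qquad \partial_vQ_0=p\,u^{p-1}.$$
Both are non-negative. They coincide at $u=v$, so $Q_0$ is continuously differentiable across the diagonal. In the same region,
$$\partial_u^2Q_0=-p(1-p)(2-p)u^{p-3}(u-v)\le0,\qquad \partial_u\partial_vQ_0\le0,\qquad \partial_v^2Q_0=0.$$
So $Q_0$ has property 1.

Put $z=(2-p)/(1+(1-p)\rho)$. Since $\rho\le1$, we have $\rho z\le1$. Define
$$Q(a,b)=\begin{cases}(a+b)^p& b\le\rho a,\\ ((1+\rho)z)^{p-1}\,Q_0(a/z,b)& b>\rho a.\end{cases}$$
For $b\le a/z$, the second expression equals
$$((1+\rho)a)^{p-1}\big((1+(1-p)\rho)a+pb\big).$$
As a function of $b$, this is the tangent to $(a+b)^p$ at $b=\rho a$. The two expressions therefore have equal values and equal $b$-derivatives all along the ray $b=\rho a$, and hence equal gradients there. This gives properties 1 and 2.

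Finally, $(1+\rho)z=(2-p)/(1-p\theta)$. Hence $Q(0,b)=(2-p)((1+\rho)z)^{p-1}b^p=c\,b^p$. ∎

**Parameters:** Let $\nu>0$ be small and let $t=\lceil n^{2\nu}\rceil$. For an integer $T$ and $0\le j\le T$, set
$$\tau_j=\Big(T-j+\frac1{1-p}\Big)t,\qquad k=\lceil c^T\tau_0\rceil,\qquad C_j=c^{j-T}k^{1-p},\qquad n_j=K^{T-j}k.$$
Choose $T$ as large as possible subject to $12kn_0\le nt$. Then $t\le k\le n_0\le n$, and
$$T=(1-2\nu-o(1))\,\frac{\ln n}{\ln(Kc^2)}.\tag{1}$$

**One hidden set:** For $|A|=n_j$, define
$$\psi_j(m)=\min\{m,\ \tau_j+C_jm^p\},\qquad h_j^A(S)=\min\{k,\ \psi_j(|S\cap A|)+|S\setminus A|\}.$$
The function $h_j^A$ is monotone and submodular, because $\psi_j$ is non-decreasing and concave. At the two extreme levels,
$$\mathrm{OPT}_{h_T^A}(A)=k,\qquad 0<\mathrm{OPT}_{h_0^A}(A)\le\tau_0+c^{-T}k\le2c^{-T}k.\tag{2}$$

**Two hidden sets:** Let $j<T$ and let $B\subset A$ with $|A|=n_j$ and $|B|=n_{j+1}$. For a set $S$, write $a=|S\cap(A\setminus B)|$ and $b=|S\cap B|$. Define
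$$\chi(a,b)=\min\big\{a+b,\ \ \tau_{j+1}+C_{j+1}b^p+a,\ \ \tau_j+C_ja^p+b,\ \ \tau_j+C_jQ(a,b)\big\},\tag{3}$$
$$f^{A,B}(S)=\min\{k,\ \chi(a,b)+|S\setminus A|\}.$$

**Lemma 3.** *The function $f^{A,B}$ is monotone and submodular. Moreover:*

1. *if $a+b\le t$ or $b\le\rho a$, then $\chi(a,b)=\psi_j(a+b)$;*
2. *if $a\le t$, then $\chi(a,b)=\psi_{j+1}(b)+a$.*

*Proof.* By Lemma 2, the function
$$r(S)=\tau_{j+1}\,\mathbf 1[a+b>0]+t\,\mathbf 1[a>0]+C_jQ(a,b)$$
is monotone and submodular on subsets of $A$. Consider $\min_{S'\subseteq S}(r(S')+|S\setminus S'|)$. The quantity being minimized is concave in each of the integer counts $a',b'$ of $S'$ separately. The minimum is therefore attained with $a'\in\{0,a\}$ and $b'\in\{0,b\}$.

Since $\tau_j=\tau_{j+1}+t$ and $C_{j+1}=cC_j$, these four choices give the four terms of (3). When $a=0$ or $b=0$, some choices coincide and the surplus terms in (3) are redundant. So $\chi$ is monotone and submodular as a set function, and so is $f^{A,B}$.

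For claim 1, suppose first that $a+b\le t$. Both sides then equal $a+b$, because $\tau_j,\tau_{j+1}\ge t$.

Suppose next that $b\le\rho a$. The minimum of the first and fourth terms is $\psi_j(a+b)$, and we show that the other two terms are no smaller. The function $d(m)=\tau_j+C_jm^p-m$ is concave with $d(0)\ge0$. Hence the third term is
$$a+b+d(a)\ \ge\ a+b+\min\{0,d(a+b)\}=\psi_j(a+b).$$
If the second term is less than $a+b$, then $b>\tau_{j+1}+C_{j+1}b^p$. This implies $C_jb^{p-1}\le1$ and $a\ge b>t/(1-p)$. By concavity of $m^p$,
$$\tau_j+C_j(a+b)^p\le\tau_{j+1}+t+C_jb^p+pa\le\tau_{j+1}+C_{j+1}b^p+a.$$
So in that case the second term is at least the fourth.

For claim 2, let $a\le t$. The third term is at least the first. The fourth is at least $\tau_{j+1}+t+C_jQ(0,b)$, which is at least the second. The minimum of the first two terms is $\psi_{j+1}(b)+a$. ∎

**Lemma 4.** *Let $(A,B)$ be a uniformly random pair as above, and fix $S\subseteq N$.*

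1. *Conditioned on any value of $A$, we have $f^{A,B}(S)=h_j^A(S)$ with probability $1-e^{-\Omega(t)}$.*
2. *Conditioned on any value of $B$, we have $f^{A,B}(S)=h_{j+1}^B(S)$ with probability $1-e^{-\Omega(t)}$.*

*Proof.* Given $A$, the number $m=a+b$ is fixed. If $m\le t$, Lemma 3 applies directly. Otherwise, $b$ is hypergeometric with mean $m/K$, and $b\le\rho a$ is equivalent to $b\le\theta m$. This fails with probability at most $\exp(-2(\theta-1/K)^2t)$.

Given $B$, fix $R\subseteq S\setminus B$ of size $\min\{2k,|S\setminus B|\}$. The variable $|R\cap A|$ is hypergeometric with mean at most $2kn_0/n\le t/6$. It exceeds $t$ with probability at most $(e/6)^t$. Suppose it does not. If $R=S\setminus B$, then $a\le t$ and Lemma 3 gives the equality. Otherwise $|S\setminus A|\ge2k-t\ge k$, and both functions equal $k$. ∎

*Proof of Proposition 1.* Take the median of $O(\log n)$ runs, so that the algorithm fails with probability at most $1/n$. Let $X_j$ be its output on the input $(h_j^A,A)$, where $A$ is a uniformly random set of size $n_j$.

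For $j<T$, draw $(A,B)$ as in Lemma 4. Let $Y$ and $Y'$ be the outputs on $(f^{A,B},A)$ and $(f^{A,B},B)$.

Fix $A$ and the coins of the algorithm. This determines all the queries made on $(h_j^A,A)$. There are $O(\exp(n^\nu)\log n)$ of them, while $t\ge n^{2\nu}$. By Lemma 4 and a union bound, $f^{A,B}$ answers all of them in the same way with probability at least $1-1/n$. Hence $X_j$ and $Y$ are within total variation distance $1/n$. Fixing $B$ instead gives the same conclusion for $X_{j+1}$ and $Y'$.

With probability at least $1-2/n$, both runs on $f=f^{A,B}$ succeed. Monotonicity of the estimator then gives
$$Y\ge\alpha V_f(A)\ge\alpha V_f(B)\ge\alpha Y'.$$
Consequently, for every $w$,
$$\Pr[X_j<\alpha w]\le\Pr[X_{j+1}<w]+4/n .$$

By (2), $\Pr[X_T<\alpha k]\le1/n$. Iterating, we get $X_0\ge\alpha^{T+1}k$ with probability $1-O(T/n)$. The output $X_0$ exceeds the estimator with probability at most $1/n$. So for some $A$ and $f=h_0^A$ we have $V_f(A)\ge\alpha^{T+1}k$, and (2) gives
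$$\frac{V_f(A)}{\mathrm{OPT}_f(A)}\ge\frac\alpha2(\alpha c)^T .$$
By (1), this is at least $n^g$ when $\nu$ is small and $n$ is large. ∎

## 4 A log-normal relaxation

We now prove Theorem 1(b). Let $p^*\approx0.545$ attain $\beta^*$, and put $\sigma=2-p^*$. The first-order condition for $p^*$ reads $\ln\sigma=p^*/\sigma$. Define
$$\kappa(p)=1+\max\{0,1-p\},\qquad \Psi(x)=\frac1\sigma\,\mathbf E\big[\kappa(\varepsilon U)\,H(\sigma e^Ux)\big].$$

*Proof of Lemma 1.* Write $p=\varepsilon U$. Gaussian integration by parts says that $\mathbf E[\omega'(U)]=\mathbf E[p\,\omega(U)]$ when $\omega$ is absolutely continuous and $\omega'$ grows at most exponentially. Put
$$\xi(u)=H(e^u(y+\sigma x)),\qquad \varphi(u)=H(\sigma e^ux),\qquad \ell(u)=e^u\langle y,\nabla H(\sigma e^ux)\rangle .$$
Monotonicity and concavity in the direction $y$ give $\varphi\le\xi\le\varphi+\ell$.

Let $w=e^u(y+\sigma x)$. Using concavity in the direction $x$, and then $\nabla H(w)\le\nabla H(\sigma e^ux)$, we get
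$$\begin{aligned}H(e^uy)&\le\xi(u)-\sigma e^u\langle x,\nabla H(w)\rangle\\&=\xi(u)-\xi'(u)+e^u\langle y,\nabla H(w)\rangle\ \le\ \xi(u)-\xi'(u)+\ell(u).\end{aligned}$$
Take expectations and integrate by parts:
$$\Phi(y)\le\mathbf E[(1-p)\xi+\ell]\le\mathbf E[(1-p)\varphi+\kappa(p)\ell]=\mathbf E[(1-p)\varphi]+\langle y,\nabla\Psi(x)\rangle .$$
A second integration by parts gives
$$\langle x,\nabla\Psi(x)\rangle=\frac1\sigma\mathbf E[\kappa(p)\varphi']=\frac1\sigma\mathbf E\big[(p\kappa(p)+\varepsilon\mathbf 1[p<1])\,\varphi\big].$$
Define $m(p)=\sigma^{p-1}(\sigma(1-p)+p\kappa(p))$. Since $\sigma^{p-1}\le1$ for $p<1$, the last two displays imply
$$\Phi(y)-\langle y-x,\nabla\Psi(x)\rangle\le\mathbf E\big[(m(p)+\varepsilon)\,\sigma^{-p}\varphi\big].\tag{4}$$

We claim that $m(p)\le\beta^*$ for every real $p$. For $p\le1$,
$$m(p)=\sigma^{p-1}\big(\sigma(1-p)+p(2-p)\big).$$
This is log-concave on the interval where it is positive. At $p^*$ its value is $\sigma^{p^*}=\beta^*$, and its logarithmic derivative is $\ln\sigma-p^*/\sigma=0$. For $p\ge1$, put $s=(p-1)(\sigma-1)$. Then $m(p)=\sigma^{p-1}(1-s)\le\max\{0,e^s(1-s)\}\le1$. This proves the claim.

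Finally, shifting the normal density by $\ln\sigma$ gives
$$\mathbf E[\sigma^{-p}\varphi(U)]=e^{\varepsilon(\ln\sigma)^2/2}\,\Phi(x)\le e^\varepsilon\,\Phi(x).$$
Together with (4), this proves the lemma. ∎

**The relaxation:** Take $\tilde f=4\Phi$, with $\varepsilon$ a small constant. Since $U\ge0$ with probability $1/2$,
$$\tilde f(1_S)\ge2H(1_S)\ge2(1-1/e)f(S)\ge f(S).$$
Also $H(e^uy)\le(1+e^u)H(y)\le(1+e^u)F(y)$. So the gap is at most $4(1+e^{1/(2\varepsilon)})$.

**Solving it:** Delete the loops of $\mathcal M$ and let $v=\max_if(\{i\})$. We may assume $v>0$, and we have $\mathrm{REL}\ge v$. Below, implicit constants depend on $\varepsilon$.

We have $0\le\Psi\le O(nv)$, and all second partial derivatives of $\Psi$ are $O(v)$ in absolute value. Sampling $U$ and then a random set gives unbiased estimates of $\Phi(x)$ and of each $\partial_i\Psi(x)$, with variance $O(n^2v^2)$. Polynomially many samples therefore determine these quantities to within $\eta v/n$ with high probability.

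Start at $x=0$. In each step, use the greedy algorithm to find $y\in P(\mathcal M)$ maximizing the estimate of $\langle y-x,\nabla\Psi(x)\rangle$. Stop if this estimate is below $2\eta v$. Otherwise move $x$ a $\Theta(\eta/n^2)$ fraction of the way to $y$, which raises $\Psi$ by $\Omega(\eta^2v/n^2)$.

After $O(n^3/\eta^2)$ steps we stop, with $\langle y-x,\nabla\Psi(x)\rangle\le3\eta v$ for all $y\in P(\mathcal M)$. Lemma 1 gives
$$\mathrm{REL}\ \ge\ \tilde f(x)\ \ge\ \frac{1-12\eta}{(\beta^*+\varepsilon)e^\varepsilon}\,\mathrm{REL}.$$
Output an estimate of $\tilde f(x)$, reduced by its error bound. For small enough $\varepsilon$ and $\eta$, this proves Theorem 1(b). ∎

## 5 A concave relaxation

This section proves Theorem 2(b). For $0\le p\le1/2$, let $a=1/(2-p)$ and define
$$J(y)=\int_0^1F(uy)\,u^{-p-1}du,\qquad G_p(x)=J(x^a),$$
where the power is taken coordinatewise. Since $F(0)=0$, the function $J$ is a multilinear polynomial.

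**Lemma 5.** *The function $G_p$ is concave on $[0,1]^N$, and $G_p(1_S)\ge f(S)$.*

*Proof.* The second claim follows from $F(u1_S)\ge uf(S)$. For the first, write subscripts for partial derivatives. We have $J_i=\int_0^1F_i(uy)u^{-p}du\ge0$ and $J_{ij}\le0$. Integration by parts gives
$$\sum_jy_jJ_{ij}=\int_0^1u^{1-p}\frac d{du}F_i(uy)\,du=F_i(y)-(1-p)J_i\ \ge\ -(1-p)J_i .$$
Let $x$ be an interior point and let $y=x^a$. The second derivative of $G_p$ in the direction $(x_iw_i)_{i\in N}$ is
$$a^2\sum_{i,j}y_iy_jw_iw_jJ_{ij}+a(a-1)\sum_iy_iw_i^2J_i .$$
Using $w_iw_j\ge-(w_i^2+w_j^2)/2$, this is at most $\big(a^2(1-p)+a(a-1)\big)\sum_iy_iw_i^2J_i=0$. ∎

**Combining the exponents:** For each $\delta\in\{1,\frac12,\frac14,\ldots\}$ with $\delta\ge n^{-3/4}$, take the $p\in[0,1/2]$ for which $\delta=n^{-p(2-p)}$. List the resulting functions $G_p$, together with the linear function $\sum_ix_if(\{i\})$, as $G^1,\ldots,G^L$. Here $L=O(\log n)$.

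We assign the elements fractionally to these functions, as in the convex relaxation for submodular cost allocation [5]. Let $Z=\{z\ge0:\sum_lz_{il}=1\text{ for all }i\}$. Write $x|_I$ for $x$ with the coordinates outside $I$ set to zero. Define
$$G(x,z)=L\sum_{l=1}^L\int_0^1G^l\big(x|_{\{i:z_{il}>u\}}\big)\,du,\qquad \tilde f(x)=\min_{z\in Z}G(x,z).$$
By Lemma 5, $G$ is concave in $x$, and so is $\tilde f$. Each function $I\mapsto G^l(x|_I)$ is monotone and submodular, so $G$ is convex in $z$.

For any $S$ and $z$, the sets $S_l=\{i\in S:z_{il}\ge1/L\}$ cover $S$. Hence $G(1_S,z)\ge\sum_lf(S_l)\ge f(S)$, and $\tilde f$ is a relaxation.

**Lemma 6.** *For all $x\in[0,1]^N$, $\tilde f(x)\le O(n^{1/4}\log^3n)\,F(x)$.*

*Proof.* If $F(x)=0$, assigning every element to the linear function gives $\tilde f(x)=0$. Otherwise scale $f$ so that $F(x)=1$. We exhibit an integral assignment.

Assign the elements with $f(\{i\})>2$ to the linear function. Let $X(u)$ be the sum of $x_i$ over the elements with $f(\{i\})>\max\{u,2\}$. Their contribution is $\int_0^\infty X(u)\,du$. The value of a set is at least its largest singleton value, so
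$$1=F(x)\ge\int_0^\infty(1-e^{-X(u)})\,du .$$
Since $X$ is non-increasing and constant on $[0,2]$, this gives $X\le\ln2$. Therefore $1-e^{-X}\ge X/2$, and the contribution is at most $2$.

Assign the other elements with $x_i\le n^{-3/4}$ to the linear function as well. They contribute at most $2n^{1/4}$.

Each remaining element has $x_i\in(\delta/2,\delta]$ for one of the listed values $\delta$. Let $I$ be the set of remaining elements for a given $\delta$, and assign it to the corresponding $G_p$. For $0\le s\le1$,
$$F(s1_I)\le\min\{2ns,\ 1+2s/\delta\}.$$
Note that $\delta^a=n^{-p}$. Using the first bound for $s\le1/n$ and the second for $s>1/n$,
$$\begin{aligned}G_p(x|_I)&\le\delta^{ap}\int_0^{\delta^a}F(s1_I)\,s^{-p-1}ds\\&\le\delta^{ap}n^p(4+\ln n)+4\delta^{a-1}=n^{p(1-p)}(8+\ln n).\end{aligned}$$
Since $p(1-p)\le1/4$, summing over $\delta$ and multiplying by $L$ proves the lemma. ∎

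**Solving it:** Delete loops and let $v=\max_if(\{i\})\le\mathrm{REL}$. Restrict $x$ to $(1-\eta)P(\mathcal M)+(\eta/n)1_N$, which is a subset of $P(\mathcal M)$. By concavity and non-negativity, this loses at most a factor $1-\eta$.

The partial derivatives of $G_p$ are $a\,x_i^{a-1}J_i$. The subgradient coordinates of the corresponding Lovász extension are the differences $G_p(x|_{I+i})-G_p(x|_I)=x_i^aJ_i$. Each $J_i$ has an unbiased estimate in $[0,2v]$: draw $u$ with density $(1-p)u^{-p}$, sample one marginal value of $f$, and divide by $1-p$. On the restricted domain, the value of $G$, its gradient in $x$ and a subgradient in $z$ thus have unbiased estimates bounded by $\mathrm{poly}(n,1/\eta)\,v$.

After $s$ steps, the stochastic subgradient method for concave–convex saddle points has expected duality gap $O(RM/\sqrt s)$, where $R$ bounds the diameter of the domain and $M$ bounds the norm of the estimates [15]. The projections it needs take polynomial time. So the saddle value can be computed to within $\eta v$ in polynomial time. Rescaling $\eta$ proves Theorem 2(b). ∎

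## 6 Monotone Algorithms and Demand Oracles

*Proof of Theorem 3.* Suppose that an $\alpha$-monotone algorithm has ratio $1/D$. We may assume $D\le n$. Then
$$V_f(A)=D\max_{B\subseteq A}W_f(B)$$
is a monotone estimator with $V_f(A)\le D\cdot\mathrm{OPT}_f(A)$, and $D\,W_f(A)\in[\alpha V_f(A),V_f(A)]$. The value of one run has variance at most $D\,W_f(A)^2$. Averaging $O(D/\eta^2)$ runs and scaling down slightly therefore makes $V$ $(1-\eta)\alpha$-computable. Proposition 1, with the parameters of Section 2, gives both lower bounds.

Now let $\alpha<\alpha'<\alpha^*$. Take the $\alpha'$-solvable relaxation of Theorem 1(b), with gap at most a constant $D$, and put $V_f(A)=\mathrm{REL}(f,\mathcal M_A)$. Compute a number $Y\ge0$ that lies in $[\alpha'V_f(A),V_f(A)]$ with probability at least $1-\eta$. Also compute the greedy set $S$, which has $f(S)\ge\mathrm{OPT}_f(A)/2$.

If $f(S)>0$, return $S$ with probability $\min\{1,Y/(2Df(S))\}$. In all other cases return $\emptyset$. When $Y$ is correct, the conditional expected value is $Y/(2D)$. Hence
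$$(1-\eta)\,\alpha'\,\frac{V_f(A)}{2D}\ \le\ W_f(A)\ \le\ (1+2D\eta)\,\frac{V_f(A)}{2D}.$$
For small $\eta$, the algorithm is $\alpha$-monotone and has a constant ratio. ∎

Demand queries suffice to optimize $f^+$. One might therefore try to replace $f$ by a nearby function whose demand problem is easy. This also costs a polynomial factor.

**Corollary 1.** *Suppose that each $f$ is assigned a set function $f'$ with $f\le f'\le Df$. Suppose also that, for every $A$ and $\mu\ge0$, polynomially many value queries to $f$ compute $\max_{S\subseteq A}(f'(S)-\mu|S|)$. Then $D\ge n^{1/12}/2$ for large $n$.*

*Proof.* Assume $D\le n$. The quantity
$$V_f(A)=\min_{\mu\ge0}\Big(\mu k+\max_{S\subseteq A}\big(f'(S)-\mu|S|\big)\Big)$$
is a monotone estimator. Subadditivity gives $f(S)\le(1+|S|/k)\,\mathrm{OPT}_f(A)$ for $S\subseteq A$. Taking $\mu=D\cdot\mathrm{OPT}_f(A)/k$ shows that $V_f(A)\le2D\cdot\mathrm{OPT}_f(A)$.

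Let $v\le V_f(A)$ be the largest singleton value in $A$. The function being minimized is $n$-Lipschitz and attains its minimum in $[0,Dv]$. A grid of $O(Dn/\eta)$ prices therefore makes $V$ $(1-\eta)$-computable. Now apply Proposition 1 with $p=1/2$ and $K=3$. ∎

## 7 Conclusions

In the value oracle model, the method of [3] does not extend to all monotone submodular functions. A relaxation that is independent of the constraint and has gap $n^{o(1)}$ cannot be solved within any constant factor above $\alpha^*$. Every constant factor below $\alpha^*$ is attainable with a constant gap.

Several questions remain open. The exponents $1/12$ and $1/4$ in Theorem 2 do not match, and we do not know the best gap at $\alpha=\alpha^*$. Our lower bounds also do not apply to explicitly represented functions, and it would be interesting to derive versions of them from a complexity assumption.
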